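# The Price of Never Rerouting in Single-Source Weighted Max-Min Fair Bandwidth Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract**

A weighted max-min fair allocation can be built by raising all rates in stages and routing each increment in the capacity that is left. We determine what is lost by never moving the earlier increments, when flows are splittable and all commodities share a source. With arbitrary routing choices, the throughput can fall by a factor arbitrarily close to the number of commodities. If each increment is a balanced maximum flow, a complete run of T stages keeps at least a fraction α_T of the throughput of the globally fair allocation, where α₁ = 1 and α_{T+1} = α_T(1 − e^{−1/α_T}). Thus 1/α_T = ln T + ln ln T + o(1). For every T, this fraction is the best possible for algorithms that serve each increment only in its own stage and do not know the clients' peak rates in advance. The balanced rule also approximates fairness, in the sense of prefix sums. When the rates double from stage to stage over a range R, the loss is O(log log R), which is optimal up to a constant in the same class of algorithms.

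## I. INTRODUCTION

An operator who shares a network fairly must decide how much bandwidth each client receives and which paths carry it. Allalouf and Shavitt [1] gave two iterative algorithms for this task. Both raise the rates in proportion to the clients' weights. *OPT_WMMF* may reroute all the traffic in every iteration, and it finds the global weighted max-min fair vector. *LOC_WMMF* keeps what it has routed and solves the next maximum concurrent flow problem on the remaining capacities, which suits on-line and distributed use. Its authors observe that it can miss the global vector, but they give no bound on the loss.

We ask how large this loss is when the commodities have a common source, such as an ingress router or a data center. Reversing the links gives the same results for a common destination. In this case the global vector is a demanding benchmark. By a theorem of Megiddo [2], extended to weights by Fujishige [3], it is a maximum flow, so fairness costs no throughput. Any loss is therefore caused by the refusal to reroute.

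The answer depends on a choice that *LOC_WMMF* leaves open, namely which optimal routing to use in an iteration. A bad choice loses a factor of almost K with K commodities. We use a *balanced* routing, in which every flow reaches each node along a path of smallest bottleneck utilization. Define

$$\alpha_1=1,\qquad \alpha_{T+1}=\alpha_T\left(1-e^{-1/\alpha_T}\right). \tag{1}$$

We prove the following for splittable flows from a common source.

- A complete balanced run of T stages keeps a fraction α_T of the optimal throughput (Theorem 1). For *LOC_WMMF* we have T ≤ K.
- Balanced *LOC_WMMF* is within a factor ln T + O(ln ln T) of every feasible allocation in the prefix-sum measure of fairness (Theorem 2 and Corollary 1). With doubling rates, the factor is O(log log n) on n-node networks with polynomially bounded capacity and weight ratios (Corollary 2).
- If peak rates are learned only as the rates rise, and an increment can be served only in its own stage, no algorithm guarantees more than α_T, even with randomization (Theorem 3). With unrestricted weights, the loss is also Ω(log n / log log n) (Theorem 4).

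The last item needs its assumption. An operator who knows all the data can run *OPT_WMMF* first and install its flow in slices.

**Related works.** Irrevocable routing between arbitrary pairs has a throughput competitive ratio of Θ(log n) [4], [5]. The line construction of [4] forces a ratio linear in the number of request batches. Polylogarithmic fairness guarantees are known for commodities that arrive on-line [5], [6], and Cho and Goel [7] give a logarithmic prefix-type guarantee by a distributed algorithm. These results do not need a common source. Theorem 1 shows that a common source reduces the dependence on the number of batches from linear to logarithmic. It improves on the O(log n) throughput bound whenever T = n^{o(1)}. Upward max-min fairness [8] is a different local relaxation, whose algorithms may move flow between paths.

The closest earlier result concerns bipartite allocation, a special case of our networks. For T batches, Feng and Niazadeh [9] found the optimal ratio 1 − (1 − 1/T)^T, which tends to the classical 1 − 1/e [10]. They, and Lee and Singla [11], also balance each batch. Table I shows that general networks behave differently, since α_T tends to zero.

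| T | 1 | 2 | 3 | 4 | 5 | T → ∞ |
|---|---|---|---|---|---|---|
| bipartite networks [9] | 1 | 0.750 | 0.704 | 0.684 | 0.672 | 1 − 1/e |
| all single-source networks | 1 | 0.632 | 0.502 | 0.434 | 0.390 | ∼ 1/ln T |

TABLE I. OPTIMAL THROUGHPUT FRACTION FOR T STAGES

Balanced flows are not new. They arise in lexicographic load balancing [12], and their labels are those of the thin flows without resetting of Koch and Skutella [13]. Hiding the future in a randomly chosen part of the network is standard in on-line lower bounds [10]. Our contribution is the analysis of repeated balanced routing and the constructions that match it.

Section II gives the model and the basic tool. Section III analyzes the algorithm, Section IV proves the lower bounds, and Section V concludes.

## II. DEFINITIONS, MODEL, AND TOOLS

### A. Filling without rerouting

Let G = (V, A) be a directed graph with n nodes, capacities c(a), and a source s. Commodity i = 1, …, K has its own sink t_i ≠ s, reachable from s, a weight d_i > 0, and a peak rate p_i ∈ (0, ∞]. The setting of [1] has p_i = ∞.

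A flow f assigns nonnegative values f(P) to paths that start at s. We write f(a) for its load on link a, f[v] for the amount it delivers at node v, and |f| for its total value. We abbreviate f[t_i] to f[i]. A rate vector σ is *feasible* if σ_i ≤ p_i for all i and some flow within the capacities delivers it. Put |σ| = Σσ_i.

The global weighted max-min fair vector ρ* is the feasible vector whose sorted ratios ρ*_i/d_i are lexicographically largest. We use one fact about it: |ρ*| is the maximum of |σ| over feasible σ [2], [3].

**Definition 1** *Let 0 = λ₀ < λ₁ < … < λ_T be levels, and put e_i(λ) = min(p_i, λd_i). In stage j, commodity i requests*

$$req_j(i)=e_i(\lambda_j)-e_i(\lambda_{j-1}).$$

*A filling algorithm knows the network, the sinks, the weights and the levels, and learns req_j in stage j. It then installs a flow f_j with f_j[i] ≤ req_j(i), within the residual capacities r_j = c − f₁ − … − f_{j−1}. Its output is ρ_i = Σ_j f_j[i].*

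Residual capacities contain no reverse links, so installed flow is never cancelled. A commodity is *disconnected* if every path to its sink has a link of zero residual capacity. A run is *complete* if, at its end, every commodity is at its peak rate or disconnected.

*LOC_WMMF* is a filling algorithm that picks its own levels. It takes λ_j as large as possible subject to serving all connected commodities in full. Each stage disconnects a commodity, so the run is complete after T ≤ K stages.

To see that the routing matters, take unit-capacity links s → v_i and v_i → t_i for i ≤ K, and t_i → v_{i+1} for i < K. Let d_K = 1 and d_i = η < 1 for i < K. The first level is 1. One optimal routing sends η along every path s, v_i, t_i, and sends 1 − η along s, v₁, t₁, …, v_K, t_K. This disconnects all commodities. The throughput is 1 + (K − 1)η, whereas |ρ*| = K.

We measure fairness by the weighted form of the prefix criterion of [6], [14].

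**Definition 2** *A vector ρ is C-fair at level λ if every feasible σ satisfies*

$$\sum_i \min(\rho_i,\lambda d_i)\ \ge\ \sum_i \min(\sigma_i/C,\lambda d_i). \tag{2}$$

*It is C-fair if this holds for all λ > 0.*

With unit weights, the sum of the k smallest entries of ρ equals max_λ (Σ_i min(ρ_i, λ) − (K − k)λ). Hence, for every k, the k poorest commodities of a C-fair vector receive in total at least 1/C of what the k poorest receive in ρ*. For any weights, letting λ → ∞ in (2) gives |ρ| ≥ |ρ*|/C.

### B. Balanced flows

Fix capacities r and delete the links with r(a) = 0. For a flow f within r, let u(a) = f(a)/r(a) be the utilization of a. The *bottleneck* of a path is its largest utilization. Let b(v) be the smallest bottleneck of a path from s to v, with b(s) = 0 and b(v) = 1 for unreachable v.

**Definition 3** *The flow f is balanced if b(v′) ≥ max(b(v), u(a)) for every link a = (v, v′) with f(a) > 0.*

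**Lemma 1** *For every flow within r there is a balanced flow within r with the same deliveries.*

*Proof:* Among the flows with these deliveries, choose f whose utilizations, sorted in decreasing order, are lexicographically smallest. Suppose that a = (v, v′) violates Definition 3. Take a flow-carrying path through a, and let Q be its prefix ending at v′. The bottleneck B of Q satisfies B ≥ max(b(v), u(a)) > b(v′).

Let Q′ be a path to v′ with bottleneck b(v′). Move a small amount of flow from Q to Q′, and remove any loops. Only links of Q′ gain load, and they stay below utilization B. Some link of utilization B loses load. This contradicts the choice of f. ∎

The lexicographic minimum can be computed in polynomial time [12].

The next lemma bounds the damage that a balanced flow does to any other flow. Write x₊ = max(x, 0) and ln₊ x = ln max(x, 1).

**Lemma 2** *Let f and g be flows to the sinks, each within r, with f balanced and f[i], g[i] ≤ q_i ≤ ∞. For a path P to t_i put*

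$$u_i=\max\left(b(t_i),\frac{f[i]}{q_i}\right),\qquad u(P)=\max\left(\max_{a\in P}u(a),\frac{f[i]}{q_i}\right),$$

*where 0/0 = 0. Then u_i ≤ u(P) ≤ 1, and:*

*(a) The flow with path values (1 − u(P))g(P) fits within r − f and delivers at most q_i − f[i] to t_i.*

*(b) For every θ ∈ (0, 1),*

$$\sum_P g(P)\,(u(P)-\theta)_+\ \le\ \sum_i f[i]\,\ln_+\frac{u_i}{\theta}. \tag{3}$$

*Proof:* The inequalities u_i ≤ u(P) ≤ 1 follow from the definitions. The scaled flow puts at most (1 − u(a))r(a) = r(a) − f(a) on link a. If q_i is finite, it delivers at most (1 − f[i]/q_i)q_i to t_i. This proves (a).

For (b), fix x ∈ (0, 1) and let S = {v : b(v) ≤ x}. Every link leaving S has utilization above x. By Definition 3, a flow-carrying link whose head is in S has its tail in S and has utilization at most x. Thus f never enters S, and the capacity leaving S is at most (1/x) Σ_{t_i∉S} f[i].

Consider the paths of g with u(P) > x. Those that leave S carry at most the capacity just bounded. A path that stays in S meets only utilizations at most x, so it ends at a sink t_i ∈ S with f[i]/q_i > x. Such a sink receives at most q_i < f[i]/x from g. Therefore

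$$\sum_{P:\,u(P)>x}g(P)\ \le\ \frac1x\sum_{i:\,u_i>x}f[i].$$

Integrating over x from θ to 1 gives (3). ∎

## III. BAL_WMMF - BALANCED FILLING ALGORITHM

The algorithm appears in Fig. 1. It does not use T or any future level, so the levels may be chosen adaptively. With the levels of *LOC_WMMF*, it is that algorithm with balanced routing.

```
BAL_WMMF(G, d, λ_1, ..., λ_T)
1. r = c
2. for j = 1 to T do
3.     learn req_j
4.     f   = a maximum flow within r with f[i] <= req_j(i) for all i
5.     f_j = a balanced flow within r with the deliveries of f
6.     install f_j;  r = r - f_j
7. return the installed flows
```

Fig. 1. The balanced filling algorithm

Since f_j is a maximum flow, a commodity whose request is not met in full is disconnected from then on. Throughout this section, q_j(i) = p_i − Σ_{l<j} f_l[i] is the unused part of the peak rate before stage j. Note that f_j[i] ≤ q_j(i).

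### A. Throughput

**Theorem 1** *A complete run of BAL_WMMF with T stages satisfies |ρ| ≥ α_T|ρ\*|. Moreover, 1/α_T = ln T + ln ln T + o(1).*

*Proof:* Let W_j be the maximum value of a flow within r_j that delivers at most q_j(i) to each t_i. Then W₁ = |ρ*|, and W_{T+1} = 0 by completeness.

Apply Lemma 2 to f_j and a flow g that attains W_j. We have 1 − u ≥ (1 − θ) − (u − θ)₊ and u_i ≤ 1. Hence, for every θ ∈ (0, 1),

$$W_{j+1}\ \ge\ (1-\theta)\,W_j-|f_j|\ln(1/\theta). \tag{4}$$

We show by induction on k that the last k stages install at least α_k W_{T−k+1}. For k = 1, put j = T in (4), divide by 1 − θ, and let θ → 1. This gives |f_T| ≥ W_T.

For the inductive step, put j = T − k and θ = e^{−1/α_k}. The last k + 1 stages install at least

$$|f_j|+\alpha_kW_{j+1}\ \ge\ \alpha_k(1-\theta)W_j\ =\ \alpha_{k+1}W_j .$$

The case k = T is the claimed bound.

For the asymptotics, let y_T = 1/α_T. By (1), y_{T+1} − y_T = y_T/(e^{y_T} − 1). So y_T → ∞ and its increments tend to zero. By the mean value theorem, the increments of e^{y_T}/y_T tend to 1. Thus e^{y_T}/y_T ∼ T, which gives the expansion. ∎

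The proof does not use the form of the requests. It applies equally to any T batches of on-line requests from a common source.

### B. Fairness

Define

$$C_T=\min_{0<\gamma<1/2}\ \frac{L}{(1-2\gamma)(1-e^{-\gamma L})},\qquad\text{where } L=\ln(T/\gamma).$$

Taking γ = ln ln T / ln T shows that C_T ≤ ln T + O(ln ln T).

**Theorem 2** *The output of a run of BAL_WMMF with at most T stages is C_T-fair at each of its levels.*

*Proof:* Let C = C_T, with minimizing parameters γ and L. Fix a level λ = λ_k and a feasible σ. Let x_i = Σ_{j≤k} f_j[i], so that x_i ≤ min(ρ_i, λd_i). For j ≤ k put

$$\Delta_j=\lambda_j-\lambda_{j-1},\qquad \theta_j=\gamma\left(\frac1T+\frac{\Delta_j}{\lambda}\right).$$

Then Σθ_j ≤ 2γ, so κ_j = Π_{l<j}(1 − θ_l) is at least 1 − 2γ for j ≤ k + 1.

Let g₁ be a flow within c that delivers min(σ_i, Cλd_i) to each t_i. Write u_j(P) and u_{ij} for the quantities of Lemma 2 in stage j, and define

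$$g_{j+1}(P)=\bigl(1-\max(\theta_j,u_j(P))\bigr)\,g_j(P).$$

By Lemma 2(a), each g_j fits within r_j and delivers at most q_j(i) to t_i. The normalized flows ĝ_j = g_j/κ_j satisfy

$$\hat g_{j+1}(P)=\hat g_j(P)\left(1-\frac{(u_j(P)-\theta_j)_+}{1-\theta_j}\right). \tag{5}$$

Sum (5) over paths and stages, and apply (3). This yields

$$|g_1|\le\sum_i\left(\hat g_{k+1}[i]+\frac{J_i}{1-2\gamma}\right),\qquad J_i=\sum_{j\le k}f_j[i]\ln_+\frac{u_{ij}}{\theta_j}. \tag{6}$$

We claim that the i-th term of (6) is at most Cx_i. Since θ_j ≥ γ/T, we always have J_i ≤ Lx_i.

Suppose that x_i < λd_i. After stage k, commodity i is then at its peak rate or disconnected. So ĝ_{k+1}[i] = 0, and the claim follows.

Suppose instead that x_i = λd_i, and put z = Σ_{j≤k}(u_{ij} − θ_j)₊. By (5) and u_j(P) ≥ u_{ij},

$$\hat g_{k+1}[i]\le Cx_ie^{-z}.$$

We also have ln₊(u/θ) ≤ (u − θ)₊/θ, f_j[i] ≤ Δ_j d_i, and θ_j ≥ γΔ_j/λ. These give J_i ≤ x_i z/γ. By the concavity of 1 − e^{−z} on [0, γL],

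$$J_i\le x_i\min(L,z/\gamma)\le x_i\,\frac{L(1-e^{-z})}{1-e^{-\gamma L}}=(1-2\gamma)\,Cx_i(1-e^{-z}).$$

The two bounds prove the claim. Thus Σ min(σ_i, Cλd_i) ≤ CΣx_i, and division by C gives (2). ∎

**Corollary 1** *For a common source, LOC_WMMF with balanced routing keeps a fraction α_T of the optimal throughput and is C_{T+1}-fair, where T ≤ K is its number of iterations.*

*Proof:* The first statement is Theorem 1. For λ_{j−1} < λ ≤ λ_j, stop the run at level λ by scaling f_j down. The scaled flow is balanced and serves all connected commodities in full, so Theorem 2 applies at λ. For λ > λ_T, append a stage with level λ, which installs nothing. ∎

**Corollary 2** *Suppose that the levels double, that (e_i(λ₁))_i is feasible, and that the run is complete at level λ_T = Rλ₁. Then the output of BAL_WMMF is 2C_{T+1}-fair, where T = 1 + log₂R. This factor is O(log log R).*

*Proof:* For λ ≤ λ₁, every commodity receives at least e_i(λ), which implies (2). For λ > λ_T, append an empty stage as before.

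For λ_j ≤ λ ≤ λ_{j+1}, multiply inequality (2) at level λ_{j+1} by λ/λ_{j+1} ∈ [1/2, 1]. The left side becomes at most Σ min(ρ_i, λd_i). The right side becomes at least Σ min(σ_i/(2C_{T+1}), λd_i). ∎

One may take λ₁ = c_min/Σd_i, where c_min is the smallest positive capacity. The run is complete once λ_T exceeds Σc(a)/min d_i. Polynomially bounded capacity and weight ratios therefore give the factor O(log log n).

## IV. LOWER BOUNDS FOR FILLING ALGORITHMS

### A. Priced games

A *T-stage game* is an acyclic network with a source and a finite list of potential requests at distinct non-source nodes. Each request has a size and a stage. A random rule, independent of the player, determines which requests are *called*. In stage j, the player learns which requests of that stage are called. It irrevocably routes to each of them an amount no larger than its size.

**Definition 4** *An (α, β)-game is a game with node prices π(v) ≥ 0, π(s) = 0, and a flow φ of value 1 within the capacities, such that Σ_v φ[v]π(v) = β and the following hold.*

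*(G1) In every outcome, the called requests have total size 1 and can be routed together.*

*(G2) If any flow x within the capacities is installed beforehand, every player routes in expectation at most α − Σ_v x[v]π(v).*

The flows φ and x may deliver to any nodes. Taking x = φ shows that β ≤ α. Scaling the capacities and sizes by w replaces α by wα in (G2).

The *base game* is one unit-capacity link (s, t) with a unit request at t. With π(t) = 1, it is a one-stage (1, 1)-game.

**Lemma 3** *Consider a T-stage (α, β)-game whose potential requests have total size W, and let M > 1. There are weights such that, with levels λ_j = M^j, every filling algorithm has E|ρ| ≤ (α + W/M)|ρ\*| for some peak rates p_i ≤ λ_T d_i.*

*Proof:* Turn a request of size w and stage j into a commodity of weight w/M^j. Its peak rate is w if the request is called, and w/M otherwise. Before stage j, its requests are the same in both cases, so the algorithm learns nothing early.

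A called commodity requests at most w in stage j. Apart from this, a commodity requests at most w/M in total. Discarding flow of value at most W/M thus turns the algorithm into a player. By (G2), E|ρ| ≤ α + W/M on average over the outcomes. By (G1), |ρ*| ≥ 1 in every outcome. ∎

Both constructions use the following gadget, built from an (α, β)-game Γ. A *bank* of width w at a node h consists of N copies of Γ, each scaled by w/N, whose sources are identified with h. Links may leave the copies, but the copies are entered only through h. To *play* the bank, choose one copy uniformly and play Γ in it. No request in the other copies is called.

**Lemma 4** *Suppose that a flow z is installed before the copy is chosen. Let z^h(v) be the amount of z that ends at, or leaves the bank from, a copy of v. The expected amount routed to the requests of the bank is at most*

$$\frac{w\alpha}{N}-\sum_v z^h(v)\,\frac{\pi(v)}{N}.$$

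*Proof:* Apply (G2) to each copy, with the part of z inside it, and average. Calls elsewhere in the network are independent of those in the chosen copy, so they act as private randomness for the player. Flow sent through the copy to other requests only uses up capacity. ∎

### B. The exact bound for T stages

**Lemma 5** *Let Γ be a T-stage (α, α)-game whose prices are at most 2 and whose flow φ delivers only at nodes of positive price. For every integer N ≥ 2, there is a (T + 1)-stage (α′, α′)-game with the same two properties, where*

$$\alpha'=\alpha(1-\mu)\quad\text{and}\quad \mu\ge(1-1/N)^{(N+2)/\alpha}.$$

*Proof:* We build a tree of *hubs*, each with a depth δ(h) and a width w(h). The root is the source, with depth 0 and width 1.

A hub of depth less than 1 is *inner* and carries a bank of width w(h). For each v with φ[v] > 0, it has a child hub, which is reached by unit-capacity links from the N copies of v. This child has

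$$\text{depth }\ \delta(h)+\pi(v)/N\qquad\text{and width }\ (1-1/N)\,\varphi[v]\,w(h).$$

A hub of depth at least 1 is a *leaf*. The tree is finite because the prices involved are positive.

In stage 1, each leaf calls a request whose size is its width. In the remaining T stages, all banks are played simultaneously and independently.

Let μ be the total width of the leaves. The children of an inner hub have total width (1 − 1/N)w(h), and therefore

$$\sum_{h\text{ inner}}w(h)/N=1-\mu. \tag{7}$$

For (G1), let each inner hub receive w(h). It sends w(h)/N to the requests of its chosen copy, and sends the scaled φ through each of the other N − 1 copies. Every child then receives exactly its width. By (7), the called requests have total size 1.

Give hub h the price π′(h) = δ(h). Give a copy of v in its bank the price δ(h) + π(v)/N. All these prices are at most 1 + 2/N ≤ 2. Adding the price increments along each path shows that every flow z satisfies

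$$\sum_{h\text{ inner}}\ \sum_v z^h(v)\,\frac{\pi(v)}N=\sum_{v'} z[v']\,\pi'(v'). \tag{8}$$

For (G2), let x be installed beforehand and let y be the player's first-stage flow. Apply Lemma 4 with z = x + y. By (7) and (8), the player's expected total, given y, is at most

$$|y|+\alpha(1-\mu)-\sum_{v'}(x+y)[v']\,\pi'(v').$$

The flow y delivers only at leaves, whose prices are at least 1. So (G2) holds with α′ = α(1 − μ).

To define φ′, let every inner hub send the scaled φ through all N of its copies. Each child receives φ[v]w(h), which exceeds its width, and it keeps whatever it does not pass on. This flow has value 1 and delivers only at hubs of positive depth. By (7) and (8), Σφ′[v′]π′(v′) = α(1 − μ).

It remains to bound μ. Descend from the root, choosing the child indexed by v with probability φ[v]. Let τ be the number of steps needed to reach a leaf. Then μ = E(1 − 1/N)^τ. The depth increments are independent with mean α/N, and the final depth is at most 1 + 2/N. Wald's identity gives Eτ ≤ (N + 2)/α, and Jensen's inequality completes the proof. ∎

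**Theorem 3** *(a) For every T and ξ > 0, there are a network, weights and T levels such that every filling algorithm, deterministic or randomized, has E|ρ| ≤ (α_T + ξ)|ρ\*| for some peak rates p_i ≤ λ_T d_i.*

*(b) Suppose that the levels double over a range R, that the first requests are jointly feasible, and that all peak rates are reached by the last level. No filling algorithm guarantees more than a fraction O(1/log log R) of |ρ\*| on all such instances.*

*Proof:* Apply Lemma 5 T − 1 times, starting from the base game. Let a_T be the resulting value of α.

(a) Put ν = −(N + 2)ln(1 − 1/N). The map F(a) = a(1 − e^{−ν/a}) is increasing, so a_T is at most the (T − 1)-fold iterate of F at 1. As N → ∞, we have ν → 1, and this iterate tends to α_T. Apply Lemma 3 with N and then M sufficiently large.

(b) Take N = 2 and put y_T = 1/a_T ≥ 1. Lemma 5 gives y_{T+1} ≥ y_T + 16^{−y_T}. Hence 16^{y_{T+1}} ≥ 16^{y_T} + 1, and a_T = O(1/log T).

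By induction, each request is called with probability at least 2^{1−T}. By (G1), it follows that W ≤ 2^{T−1}. Apply Lemma 3 with M = 4^T, so that W/M ≤ 2^{−T}.

Now use the doubling levels 1, 2, 4, …, M^T. Merging stages turns an algorithm for these levels into one for the levels M^j, so the bound still applies. At level 1, a commodity of size w requests at most w/M. These requests are jointly feasible, since the average of the flows in (G1) delivers at least 2^{1−T}w to it. Finally R = 4^{T²}, so log T = Θ(log log R). For other values of R, take the largest T with 4^{T²} ≤ R. ∎

On these instances every run of *BAL_WMMF* is complete. Theorem 1 is therefore exactly optimal. Since (2) at the last level implies a throughput bound here, the factor in Theorem 2 is optimal up to 1 + o(1). The factor in Corollary 2 is optimal up to a constant.

### C. A bound in terms of the network size

The networks above are very large. The next construction uses more stages and far fewer nodes.

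**Theorem 4** *If the weights and levels are unrestricted, no filling algorithm guarantees more than a fraction O(log log n / log n) of |ρ\*| on acyclic single-source networks with at most n nodes.*

*Proof:* Fix an integer k ≥ 8 and put η = 1/k². From an (α, β)-game Γ whose prices are at most 1, we build a game with twice as many stages.

Place a bank of width 1 with N = 2 at the source. For each v with φ[v] > 0, round π(v)/2 down to a multiple δ of η. Link both copies of v to a hub h_δ by unit-capacity links. Let w_δ be the sum of φ[v] over the nodes assigned to δ, and put

$$\bar\delta=\sum_\delta w_\delta\,\delta\ \ge\ \beta/2-\eta .$$

At h_δ, attach one copy Γ_δ of Γ, scaled by w_δ/2. First play all the games Γ_δ, simultaneously and independently. Then play the bank. The idle copy in the bank can supply w_δ/2 to every hub, so (G1) holds.

Give a copy of v the price π′ = π(v)/2 in the bank, and π′ = δ + (1 − δ)π(v) in Γ_δ. These prices are at most 1.

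Let x be installed beforehand. Let x_δ denote its part in Γ_δ, including any delivery at h_δ. Let y_δ be the amount that the player routes to Γ_δ. By (G2) for Γ_δ,

$$E\,y_\delta\le \alpha w_\delta/2-\sum_v x_\delta[v]\pi(v).$$

All flow into Γ_δ leaves the bank at nodes with π(v)/2 ≥ δ. By Lemma 4, the bank then yields in expectation at most

$$\alpha/2-\sum_{v\text{ in the bank}}x[v]\pi'(v)-\sum_\delta\delta\,(|x_\delta|+E\,y_\delta).$$

Add ΣE y_δ and use the preceding bound with coefficient 1 − δ. This gives (G2) with

$$\alpha'=\alpha(1-\bar\delta/2).$$

For φ′, send φ/2 through both copies in the bank. Each hub keeps half of what it receives and sends the other half into Γ_δ as the scaled φ. Then

$$\beta'=\bar\delta+\beta(1-\bar\delta)/2\ \ge\ \beta(1-\bar\delta/2)-\eta .$$

Start from the base game and perform k such steps. The difference α − β is nonnegative and grows by at most η per step, so it never exceeds 1/k. As long as α ≥ 8/k,

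$$\bar\delta\ \ge\ \alpha/2-1/(2k)-1/k^2\ \ge\ \alpha/4,$$

and hence 1/α′ ≥ 1/α + 1/8. Since α never increases, after k steps we have α ≤ 8/k.

Each step multiplies the number of nodes by at most k² + 3. Thus the network has at most 2(k² + 3)^k nodes, which permits k = Ω(log n / log log n). Lemma 3 with a large M finishes the proof. ∎

## V. CONCLUDING REMARKS

For a common source, the worst-case throughput cost of never rerouting over T stages is exactly 1/α_T among filling algorithms. It is attained by serving as much as possible in every stage along a balanced routing. The same rule is asymptotically optimal for prefix fairness.

Two questions remain. In terms of n alone, a factor of log log n separates Theorem 4 from the O(log n) upper bound. Also, the approximation scheme *ε_WMMF* of [1] routes by additive link lengths. Its flows need not be balanced, and our upper bounds do not cover it.
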